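# Priced Elimination: Optimal Risk for Best-Arm Identification with Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner pays $c$ for each sample from a finite-armed bandit and is then penalised for the arm it recommends. I determine the optimal total risk up to a universal constant for every cost, every profile of gaps and every concave penalty, including misidentification and simple regret. Earlier bounds were apart by polylogarithmic factors. One elimination algorithm attains the optimum without knowing the gaps. The lower bound rests on showing that the gap entropy must be paid even by a learner who knows the means up to their order.

## 1 Introduction

The classical way to pose a sequential decision problem is to charge for each observation, charge again for a wrong decision, and minimise the expected total (Wald, 1947; Chernoff, 1959). The theory of this criterion is largely asymptotic, with a fixed model and a vanishing price per observation (Schwarz, 1962; Lai, 1988). Research on best-arm identification has produced sharp non-asymptotic results for many arms, but nearly always with the confidence or the budget fixed in advance. Harding and Kandasamy (2025) recently joined the two lines of work, and this paper removes the gap between their upper and lower bounds.

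There are $K\ge2$ arms. Samples are independent, and those from arm $i$ have mean $\mu_i$ and $1$-subgaussian noise. For the analysis the arms are ordered so that $\mu_1\ge\dots\ge\mu_K$, and the gaps $\Delta_i=\mu_1-\mu_i$ are assumed to be at most $1$. A policy $\pi$ samples arms adaptively, stops after $\tau$ samples and recommends an arm $\hat I$. Its risk is
$$
R^\pi_\mu=\mathbb E\big[L(\Delta_{\hat I})+c\,\tau\big],
$$
where the cost $c>0$ and the penalty $L$ are known. The main examples are *misidentification*, $L(x)=\mathbb 1\{x>0\}$, and *simple regret*, $L(x)=x$.

Let $H=\sum_{i\ge2}\Delta_i^{-2}$ and $\log_+x=\max\{1,\log x\}$. For misidentification, Harding and Kandasamy (2025) show that every policy has, on some bandit of complexity $H$, a risk of order at least
$$
\min\Big\{1,\;cH\log_+\frac1{cH}\Big\}.\tag{1}
$$
Their algorithm DBCARE matches this up to factors polylogarithmic in $K$ and $1/c$. For simple regret they obtain a similar match on most, but not all, bandits.

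An alternative is to run an algorithm with fixed confidence $\delta$. Track-and-Stop (Garivier and Kaufmann, 2016) has the best leading constant as $\delta\to0$, but this guarantee is for a fixed bandit. The strongest non-asymptotic bounds on the number of samples have the form
$$
H\Big(\log\frac1\delta+\operatorname{Ent}\Big)+\frac1{\Delta_2^2}\log\log\frac1{\Delta_2},
$$
where the *gap entropy* $\operatorname{Ent}$ measures how $H$ is spread over dyadic scales. This was conjectured by Chen and Li (2016) and proved by Chen et al. (2017) with an extra polylogarithmic factor in the last term. A full resolution was announced by Aronow et al. (2026), and nothing below depends on it.

These results do not determine the optimal risk. The right $\delta$ depends on the unknown gaps. The last term is unavoidable at fixed confidence (Farrell, 1964), yet its cost can exceed the optimal risk by an unbounded factor. Finally, the accompanying lower bounds concern policies that are $\delta$-correct on every bandit, and no policy with bounded risk has that property.

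I give an algorithm, *Priced Elimination* (PE), whose risk is at most a universal constant times
$$
\min\Big\{1,\;cH\Big(\log_+\frac1{cH}+\operatorname{Ent}\Big)\Big\}\qquad\text{for misidentification,}\tag{2}
$$
$$
\min\Big\{1,\;\inf_{0<\varepsilon\le1}\Big(\varepsilon+c\sum_{i=2}^K\frac{\log_+(\Delta_i/\varepsilon)}{\max\{\Delta_i,\varepsilon\}^2}\Big)\Big\}\qquad\text{for simple regret.}\tag{3}
$$
Both expressions are optimal for every profile of gaps, even against policies that are told the profile. It follows that (1) is not attainable, and Section 2.1 finds the exact order of the discrepancy. A variant of PE also has the leading constant of Track-and-Stop as $c\to0$ (Appendix D).

## 2 Notation, Algorithm and Theorems

The penalty $L:[0,1]\to[0,1]$ is non-decreasing with $L(0)=0$ and $L(1)=1$, and $L(x)/x$ is non-increasing on $(0,1]$. After rescaling $c$, this covers every non-decreasing concave penalty that vanishes only at zero. Define
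$$
\varepsilon_k=2^{-k},\qquad L_k=L(\varepsilon_k),\qquad \psi(w,l)=w\log(e+l/w),\qquad\psi(0,l)=0 .
$$
A *profile* is a vector $d$ with $0\le d_2\le\dots\le d_K\le1$, and $d\vee\varepsilon$ is its entrywise maximum with $\varepsilon$. When $d_2>0$, the groups of $d$ and their weights are
$$
G_k=\{i\ge2:2^{-k}<d_i\le2^{1-k}\},\qquad H_k=\sum_{i\in G_k}d_i^{-2},\qquad h_k=cH_k\qquad(k\ge1).
$$
The gap entropy is $\operatorname{Ent}=\sum_kp_k\log(1/p_k)$, where $p_k=H_k/H$ and $H=\sum_kH_k$. The profile is $\Delta$ unless another is indicated. The quantity that governs the risk is
$$
\Phi(d)=\min\Big\{1,\;\inf_{0\le\varepsilon\le1}\big(L(\varepsilon)+\Psi(d\vee\varepsilon)\big)\Big\},\qquad\Psi(d)=\sum_k\psi(h_k,L_k),
$$
with $\Psi(d)=\infty$ if $d_2=0$. Lemma 14 shows that $\Phi(\Delta)$ is within constant factors of (2) and (3) for the two main penalties. Throughout, $T_i$ is the total number of samples from arm $i$, and $C$ is a universal constant that may change between lines.

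The algorithm calls median elimination, $\operatorname{ME}(S,\varepsilon,\delta)$, which finds an $\varepsilon$-optimal arm of $S$ with probability at least $1-\delta$ (Lemma 6).

> **Algorithm 1: Priced Elimination**
>
> **Input:** $K$, $c$, $L$. Let $S_1=\{1,\dots,K\}$, let $B_0=0$ and let $a_0$ be any arm.
>
> For $j=1,2,\dots$
>
> 1. Set $w_j=c\,4^j(|S_j|-1)$ and $B_j=B_{j-1}+\psi(w_j,L_j)$.
> 2. If $|S_j|=1$ or $B_j>L_j/16$, stop and recommend $a_{j-1}$.
> 3. Set $\delta_j=w_j/L_j$ and $b_j=\operatorname{ME}(S_j,\varepsilon_j/4,\delta_j)$.
> 4. Draw $n_j=\lceil128\cdot4^j\log(2/\delta_j)\rceil$ fresh samples from each $i\in S_j$, with mean $\hat\mu_i$.
> 5. Set $a_j=b_j$ if $\hat\mu_{b_j}>\hat\mu_{a_{j-1}}$, and $a_j=a_{j-1}$ otherwise.
> 6. Set $S_{j+1}=\{i\in S_j:\hat\mu_i\ge\hat\mu_{a_j}-\varepsilon_j/4\}$.

**Theorem 1.** *If $d$ is a profile with $d_i\le\Delta_i$ for all $i$, and in particular if $d=\Delta$, then $R^{\mathrm{pe}}_\mu\le C\,\Phi(d)$.*

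A policy that guesses an arm has zero risk on some bandits, so a lower bound must involve a class. Let $\mathcal E(d)$ contain all unit-variance Gaussian bandits, under all labellings, whose sorted gaps satisfy $d_i\le\Delta_i\le1$.

**Theorem 2.** *If $d_K\le1/2$, then every policy $\pi$, which may depend on $d$, satisfies*
$$
\sup_{\mu\in\mathcal E(d)}R^\pi_\mu\ge10^{-4}\,\Phi(d).
$$

Thus PE is minimax optimal up to a constant on all these classes at once. Appendix C gives a lower bound on the bandit $\mu$ itself.

Call a policy *symmetric* if it begins by relabelling the arms uniformly at random. Symmetrising a policy replaces its performance by the average over labellings. The entropy in Theorem 2 comes from the next result, in which the policy may know all the means and need not be correct on any other bandit.

**Theorem 3.** *Let $\mu$ be a unit-variance Gaussian bandit with $\Delta_2>0$. Every symmetric policy with $\mathbb P_\mu\{\hat I\ne1\}\le1/4$ satisfies*
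$$
\mathbb E_\mu\tau\ge\frac{H(1+\operatorname{Ent})}{9000}.
$$

For such policies Simchowitz et al. (2017) proved a bound of order $H$. Chen et al. (2017) obtained the entropy for policies that are correct on all bandits and satisfy a monotonicity condition.

The round structure of PE is that of exponential-gap elimination (Karnin et al., 2013). Chen et al. (2017) divide a prescribed error probability among rounds in proportion to their complexity. The balance $\delta_jL_j=w_j$ between the expected price of a failure and the cost of sampling is the type of confidence rule used for cumulative regret by Lattimore (2015), and for one-parameter tests by Lai (1988). Steps 2 and 5 ensure that a failure in round $j$ really does cost only about $L_j$.

### 2.1 The Near-Tightness of a Lower Bound

It is natural to expect that (1) is the optimal misidentification risk. To see that it is not, take $4^{m-k}$ arms with gap $2^{-k}$ for each $k=1,\dots,m$. Then $K=\Theta(4^m)$, $H=m4^m$ and $\operatorname{Ent}=\log m$. Choose $c=1/(H\log m)$. By Theorem 3, every policy has risk at least $1/9000$ on some labelling, whereas (1) equals $\log\log m/\log m$ for large $m$. The ratio is of order
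$$
\frac{\log\log K}{\log\log\log K}.
$$
No larger ratio occurs. By Lemma 15, $\operatorname{Ent}\le E$ for some $E=O(\log\log K)$ with $E\ge e$. If $cH\le1/E$, then (2) is at most $1+E/\log E$ times (1). Otherwise (1) is at least $(\log E)/E$ and (2) is at most $1$.

### 2.2 Priors and Budgets

Consider misidentification and let $z=\min\{1,cH(1+\operatorname{Ent})\}$. The function $z\log(e/z)$ is increasing and concave on $(0,1]$. Theorems 1 and 3 therefore give, for every Gaussian bandit with $\Delta_2>0$ and every symmetric $\pi$,
$$
R^{\mathrm{pe}}_\mu\le Cz\log(e/z),\qquad R^\pi_\mu\ge z/9000 .
$$
Averaging over a prior and applying Jensen's inequality yields the following.

**Corollary 4.** *Take any exchangeable prior on Gaussian bandits with $0<\Delta_2\le\Delta_K\le1$, and let $R^*$ be its optimal Bayes risk for misidentification. The Bayes risk of PE is at most $CR^*\log(e/R^*)$.*

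For a fixed budget $n$, run PE with $c=1/n$ and abort after $n$ samples. By Markov's inequality the error probability is at most $R^{\mathrm{pe}}_\mu$. It is therefore below $1/4$ once $n\ge CH(1+\operatorname{Ent})$, and Theorem 3 shows that this order of budget is necessary on every Gaussian bandit.

## 3 Proof of Theorem 1

The proof has four parts after the setup. The first collects the concentration bounds, and the second describes the algorithm until its first failure. The third bounds the expected cost incurred before that time. The fourth charges everything that remains to this cost.

### Part 0: Setup

Fix $\varepsilon\in[0,1]$ such that $x=d\vee\varepsilon$ has no zero entry, and let $G_k$ and $h_k$ refer to $x$. It suffices to show that $R^{\mathrm{pe}}_\mu\le C$ and $R^{\mathrm{pe}}_\mu\le C(L(\varepsilon)+\Psi(x))$. Define $m$ by $2^{-m}<\varepsilon\le2^{1-m}$, with $m=\infty$ if $\varepsilon=0$. Then $G_k$ is empty for $k>m$, and
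$$
i\in G_k\text{ and }k<m\quad\Longrightarrow\quad\Delta_i>2^{-k}.\tag{4}
$$
A round is *played* if the algorithm gets past step 2. In a played round $c4^j\le w_j\le B_j\le L_j/16$. Hence $\delta_j\le1/16$, and the round $J$ in which the algorithm stops is bounded. By construction $a_{j-1}\in S_j$ for all $j\le J$.

**Lemma 5.** *(i) The function $\psi$ is non-decreasing in both arguments, and concave and subadditive in the first. (ii) $L_j\le2^{|j-k|}L_k$. (iii) If $y\le\sum_ry_r$ with $y,y_r\in[0,1]$, then $L(y)\le\sum_rL(y_r)$.*

*Proof.* Monotonicity in (i) follows by differentiation. Concavity holds because $\psi$ is the perspective of the concave function $\log(e+\cdot)$, and with $\psi(0,l)=0$ it implies subadditivity. Part (ii) follows from the monotonicity of $L(y)$ and $L(y)/y$. Part (iii) is clear if some $y_r\ge y$. Otherwise $L(y_r)\ge y_rL(y)/y$ for all $r$. ∎

### Part 1: Concentration

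The next lemma is due to Even-Dar et al. (2006). Appendix A repeats their argument for subgaussian noise.

**Lemma 6.** *For $\varepsilon\le1$ and $\delta\le1/2$, $\operatorname{ME}(S,\varepsilon,\delta)$ uses at most $C|S|\varepsilon^{-2}\log(1/\delta)$ samples. With probability at least $1-\delta$ it returns an arm with mean at least $\max_{i\in S}\mu_i-\varepsilon$.*

Since $|S_j|\le2(|S_j|-1)$, a played round costs at most $Cw_j\log(1/\delta_j)\le C\psi(w_j,L_j)$. Therefore
$$
c\tau\le CB_{J-1}.\tag{5}
$$
Because $B_{J-1}\le1/16$, this already proves $R^{\mathrm{pe}}_\mu\le C$.

Call $i\in S_j$ *accurate* in round $j$ if $|\hat\mu_i-\mu_i|\le\varepsilon_j/8$. Given the history before step 4, each arm is inaccurate with probability at most $2\exp(-n_j\varepsilon_j^2/128)\le\delta_j$.

Let $\xi_j=\Delta_{a_j}-\Delta_{a_{j-1}}$ if round $j$ is played and this difference exceeds $\varepsilon_j$. Otherwise let $\xi_j=0$.

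**Lemma 7.** $\mathbb E\sum_jL(\xi_j)\le\mathbb EB_{J-1}$.

*Proof.* Condition on the history before step 4 of a played round and put $y=(\Delta_{b_j}-\Delta_{a_{j-1}})/\varepsilon_j$. If $y\le1$, then $\xi_j=0$. Otherwise the conditional expectation of $L(\xi_j)$ is at most
$$
L(y\varepsilon_j)\exp\big(-n_jy^2\varepsilon_j^2/4\big)\overset{(a)}\le yL_j\delta_j^{y^2}\overset{(b)}\le L_j\delta_j=w_j ,
$$
where (a) uses $L(y\varepsilon_j)\le yL_j$ and the choice of $n_j$, and (b) uses $\delta_j^{y^2-1}\le e^{-(y-1)}\le1/y$. Finally, $\sum_{j<J}w_j\le B_{J-1}$. ∎

### Part 2: Failure Events

A played round $j$ *fails* if $\mu_{b_j}<\max_{i\in S_j}\mu_i-\varepsilon_j/4$, or if some arm in $\{1,a_{j-1},b_j\}\cap S_j$ is inaccurate. Given the history before the round, this has probability at most $4\delta_j$. Let $E_j$ be the event that $J\ge j$ and no round before $j$ fails.

**Lemma 8.** *On $E_j$ we have $1\in S_j$ and $\Delta_{a_{j-1}}\le\varepsilon_{j-1}$. If $\Delta_i>2^{-k}$ and $j\ge k$, then $\mathbb P\{E_j,\ i\in S_j\}\le16^{-(j-k)}$.*

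*Proof.* The first claim is trivial for $j=1$. Suppose $1\in S_j$ and round $j$ is played without failing. Then
$$
\mu_1-\tfrac38\varepsilon_j\le\hat\mu_{b_j}\le\hat\mu_{a_j}\le\mu_{a_j}+\tfrac18\varepsilon_j\le\hat\mu_1+\tfrac14\varepsilon_j .
$$
Hence $1\in S_{j+1}$ and $\Delta_{a_j}\le\varepsilon_j/2$, which completes the induction.

The threshold in step 6 of such a round is at least $\mu_1-5\varepsilon_j/8$, so every accurate arm with gap above $\varepsilon_j$ is removed. On $E_j\cap\{i\in S_j\}$, arm $i$ was therefore inaccurate in each of the rounds $k,\dots,j-1$. Each of these events has conditional probability at most $1/16$. ∎

### Part 3: Bounding the Cost Before Failure

Let $U=\sum_{j\le m}\psi(w_j\mathbb 1\{E_j\},L_j)$, where the terms with $j>J$ are zero.

**Lemma 9.** $\mathbb EU\le18\,\Psi(x)$.

*Proof.* For $j\le m$, Lemma 8 and (4) give
$$
\mathbb E[w_j\mathbb 1\{E_j\}]\le c4^j\sum_k|G_k|\,16^{-\max\{0,j-k\}}\le\sum_k4^{1-|j-k|}h_k ,
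$$
since $4^k|G_k|\le4H_k$. Writing $r=|j-k|$,
$$
\mathbb EU\overset{(a)}\le\sum_{j,k}\psi(4^{1-r}h_k,L_j)
\overset{(b)}\le\sum_{j,k}4^{1-r}h_k\log\Big(e+\frac{8^rL_k}{h_k}\Big)
\overset{(c)}\le\sum_k\psi(h_k,L_k)\sum_j4^{1-r}(1+3r),
$$
where $k$ ranges over the non-empty groups. Here (a) uses Jensen's inequality and Lemma 5(i), (b) uses Lemma 5(ii), and (c) uses $\log(e+8^ry)\le(1+3r)\log(e+y)$. The inner sum is at most $52/3$. ∎

### Part 4: Risk Decomposition

Let $M\le J$ be the first round $j$ in which one of the following occurs.

- (A) $j=m+1$.
- (B) $j\le m$ and the algorithm stops with $|S_j|=1$.
- (C) $j\le m$ and the algorithm stops with $|S_j|>1$.
- (D) $j\le m$ and the round is played and fails.

The events $E_1,\dots,E_M$ all hold. Let $\Lambda=0$ in case (B) and $\Lambda=L_M$ otherwise. In case (A), $\Lambda\le L(\varepsilon)$. In case (C), the stopping rule gives $\Lambda<16B_M\le16U$. Case (D) contributes at most $4\sum_{j\le m}\mathbb E[w_j\mathbb 1\{E_j\}]\le4\,\mathbb EU$ to $\mathbb E\Lambda$, because $L_j\delta_j=w_j$. Therefore
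$$
\mathbb E\Lambda\le L(\varepsilon)+20\,\mathbb EU.\tag{6}
$$
If $J=M$, then $B_{J-1}\le U$. If $J>M$, then round $J-1\ge M$ was played, so $B_{J-1}\le L_{J-1}\le\Lambda$. In either case
$$
B_{J-1}\le U+\Lambda.\tag{7}
$$
It remains to bound the penalty. In case (B), Lemma 8 shows that $\hat I=1$. In the other cases
$$
\Delta_{\hat I}\le\Delta_{a_{M-1}}+\sum_{j=M}^{J-1}(\varepsilon_j+\xi_j)\le4\varepsilon_M+\sum_j\xi_j .
$$
By Lemma 5(iii), $L(\Delta_{\hat I})\le4\Lambda+\sum_jL(\xi_j)$ in all cases. Hence
$$
R^{\mathrm{pe}}_\mu\overset{(a)}\le4\,\mathbb E\Lambda+C\,\mathbb EB_{J-1}\overset{(b)}\le C\big(L(\varepsilon)+\mathbb EU\big)\overset{(c)}\le C\big(L(\varepsilon)+\Psi(x)\big),
$$
where (a) uses (5) and Lemma 7, (b) uses (6) and (7), and (c) is Lemma 9. ∎

## 4 Proof of Theorem 2

This section uses Theorem 3, which is proved in the next. The class $\mathcal E(d)$ is closed under relabelling, so the policy may be assumed symmetric. Let $\rho>0$ be any finite upper bound on its risk over $\mathcal E(d)$.

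**Lemma 10.** *Let $\mu\in\mathcal E(d)$ have $\Delta_K\le1/2$, and let $i$ be an arm with $\mathbb P_\mu\{\hat I=i\}\le1/2$. If $y\in[\Delta_i,1/2]$ and $L(y)\ge16\rho$, then*
$$
\mathbb E_\mu T_i\ge\frac1{8y^2}\log\frac{L(y)}\rho .
$$

*Proof.* Obtain $\mu'$ by raising the mean of arm $i$ to $\mu_1+y$. If $i\ne1$, the gap $\Delta_i$ is replaced by the new gap $y\ge\Delta_i$ of arm $1$. All other gaps grow by $y$, so $\mu'\in\mathcal E(d)$. Every arm other than $i$ now has gap at least $y$, and hence $q=\mathbb P_{\mu'}\{\hat I\ne i\}\le\rho/L(y)\le1/16$.

Let $p=\mathbb P_\mu\{\hat I\ne i\}\ge1/2$. Lemma 1 of Kaufmann et al. (2016) states that $\sum_a\mathbb E_\mu[T_a](\mu_a-\mu_a')^2/2$ is at least the binary relative entropy $\operatorname{kl}(p,q)$. Thus
$$
2y^2\,\mathbb E_\mu T_i\ge\operatorname{kl}(p,q)\ge\tfrac12\log\tfrac1q-\log2\ge\tfrac14\log\tfrac1q .\qquad∎
$$

For a profile $x$ with $x_2>0$, put $h=\sum_kh_k$. For every $u>0$ we have $e+L_k/h_k\le(h/h_k)(1+u/h)(e+L_k/u)$, and so
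$$
\Psi(x)\le h\operatorname{Ent}+\,u+\sum_kh_k\log(e+L_k/u).\tag{8}
$$

Call $\varepsilon\in[0,1/2]$ *admissible* if $L(d_2\vee\varepsilon)\ge16\rho$. For admissible $\varepsilon$, let $\mu$ be a Gaussian bandit with gaps $x=d\vee\varepsilon$. It belongs to $\mathcal E(d)$, so $\mathbb P_\mu\{\hat I\ne1\}\le1/16$. Theorem 3 and Lemma 10 with $y=x_i$ give, respectively,
$$
h(1+\operatorname{Ent})\le9000\,c\,\mathbb E_\mu\tau,\qquad\sum_kh_k\log(e+L_k/\rho)\le16\,c\,\mathbb E_\mu\tau .\tag{9}
$$
The second bound uses $L_k\le L(x_i)$ for $i\in G_k$, and $\log(e+v)\le2\log v$ for $v\ge16$. Since $c\,\mathbb E_\mu\tau\le\rho$, choosing $u=\rho$ in (8) shows that
$$
\Psi(d\vee\varepsilon)\le9017\rho\qquad\text{for every admissible }\varepsilon.\tag{10}
$$

If $\rho\ge1/32$, then $\Phi(d)\le32\rho$. If $0$ is admissible, then $\Phi(d)\le9017\rho$. In the remaining case $1/2$ is admissible, because $L(1/2)\ge1/2$. Moreover, $2^{-j}$ is not admissible for large $j$. When $d_2>0$ this holds because $0$ is not admissible. When $d_2=0$ it follows from (10) and $\Psi(d\vee2^{-j})\ge c4^j$.

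There is therefore an admissible $\varepsilon$ for which $\varepsilon/2$ is not admissible. Then $L(\varepsilon)\le2L(\varepsilon/2)<32\rho$, and (10) gives $\Phi(d)\le10^4\rho$. ∎

## 5 Proof of Theorem 3

Suppose an arm $g$ is usually abandoned after about $t/\Delta_g^2$ samples. A better arm imitates $g$ for that long with probability exponentially small in $t$, and should then be abandoned at the same scale. Each arm is abandoned at only one scale, so few scales can have a small $t$. Counting disjoint scales in this way goes back to Farrell (1964) and is also used by Chen et al. (2017).

The difficulty is that a policy that knows the means may notice that a good arm is missing and return for it. I handle this by choosing the imitator at random among many good arms, so that its presence is undetectable. The device of altering only an initial segment of an arm's samples is a form of the simulator of Simchowitz et al. (2017).

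Assume $\mathbb E\tau<\infty$. Let $X_{a,r}$ be the $r$th sample of arm $a$, drawn in advance. Given arms $a<g$ and an integer $s\ge0$, let $\mathbb Q_a$ be the law obtained by changing the mean of $X_{a,1},\dots,X_{a,s}$ to $\mu_g$. The density $Z_a=d\mathbb Q_a/d\mathbb P$ depends only on these samples, and
$$
\mathbb EZ_a=1,\qquad\mathbb EZ_a^2=\exp\big(s(\mu_a-\mu_g)^2\big)\le\exp(s\Delta_g^2).\tag{11}
$$

**Lemma 11.** *For every $W\subseteq[0,s]$,*

*(i) $\mathbb Q_a\{T_a\in W\}\ge\mathbb Q_a\{T_g\in W\}-\mathbb Q_a\{T_g>s\}$;*

*(ii) $\mathbb Q_a\{\hat I=a\}\le\mathbb Q_a\{\hat I=g\}+2\,\mathbb Q_a\{T_g>s\}$.*

*Proof.* Record the interaction until the policy makes its recommendation or first requests sample $s+1$ from $a$ or $g$. That sample is not recorded. Now exchange the first $s$ samples of $a$ and $g$, and compose the policy's random relabelling with the transposition of $a$ and $g$. This preserves $\mathbb Q_a$ and exchanges the names $a$ and $g$ in the record. The law of the record is therefore symmetric in $a$ and $g$.

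Let $A_a$ and $A_g$ be the events that the record ends with a request for $a$ and for $g$, and let $A_0$ be the event that it ends with a recommendation. Then $\mathbb Q_a(A_a)=\mathbb Q_a(A_g)\le\mathbb Q_a\{T_g>s\}$. Since $T_g\notin W$ on $A_g$,
$$
\mathbb Q_a\{T_g\in W\}\le\mathbb Q_a(A_a)+\mathbb Q_a\{A_0,\ T_g\in W\}=\mathbb Q_a(A_g)+\mathbb Q_a\{A_0,\ T_a\in W\},
$$
which proves (i). For (ii), use $\mathbb Q_a\{A_0,\hat I=a\}=\mathbb Q_a\{A_0,\hat I=g\}$. ∎

**Lemma 12.** *For every $g\ge2$, $\ \mathbb P\{T_g>\Delta_g^{-2}/100\}\ge1/8$. In particular $H\le800\,\mathbb E\tau$.*

*Proof.* Take $a=1$ and $s=\lfloor\Delta_g^{-2}/100\rfloor$, and let $Y=\mathbb 1\{\hat I\ne1\}+\mathbb 1\{T_g>s\}$. Lemma 11(ii) implies $\mathbb E[Z_1Y]\ge1/2$. By (11),
$$
|\mathbb E[Z_1Y]-\mathbb EY|=|\mathbb E[(Z_1-1)(Y-1)]|\le\sqrt{e^{1/100}-1}\le\tfrac18 .
$$
Hence $\mathbb P\{T_g>s\}\ge\frac12-\frac18-\frac14=\frac18$. ∎

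For an integer $t\ge1$, call an arm $g\ge2$ *$t$-cheap* if $\Delta_g^2\,\mathbb ET_g\le t/64$.

**Lemma 13.** *At most $2561\,te^t$ groups contain a $t$-cheap arm.*

*Proof.* Let $N=\lceil1024e^t\rceil$. At most $N$ groups contain one of the best $N$ arms. From every other group that contains a $t$-cheap arm, select one such arm.

Let $g>N$ be a selected arm. Put $s=\lfloor t\Delta_g^{-2}\rfloor$ and $W_g=(\Delta_g^{-2}/100,\,s]$, and let $Y=\mathbb 1\{T_g\in W_g\}-\mathbb 1\{T_g>s\}$. By Lemma 12 and Markov's inequality,
$$
\mathbb EY=\mathbb P\{T_g>\Delta_g^{-2}/100\}-2\,\mathbb P\{T_g>s\}\ge\tfrac18-\tfrac1{32}=\tfrac3{32}.
$$
The variables $Z_1,\dots,Z_N$ are independent under $\mathbb P$. By (11) their average $\bar Z$ has mean $1$ and variance at most $e^t/N\le32^{-2}$. Therefore
$$
\frac1N\sum_{a=1}^N\mathbb Q_a\{T_a\in W_g\}\overset{(a)}\ge\mathbb E[\bar ZY]\overset{(b)}\ge\mathbb EY-\mathbb E|\bar Z-1|\ge\frac1{16},
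$$
where (a) is Lemma 11(i) and (b) uses $|Y|\le1$. By Cauchy–Schwarz and (11), $\mathbb Q_a\{T_a\in W_g\}^2\le e^t\,\mathbb P\{T_a\in W_g\}$. Jensen's inequality then gives
$$
\frac1N\sum_{a=1}^N\mathbb P\{T_a\in W_g\}\ge\frac{e^{-t}}{256}.\tag{12}
$$
If a number $T$ lies in $W_g$, then $1/(100T)<\Delta_g^2\le t/T$. This range meets at most $\log_2(10\sqrt t)+2\le6t$ groups. The left-hand sides of (12) therefore sum to at most $6t$ over the selected arms. Hence at most $1536\,te^t$ arms were selected, and adding $N\le1025e^t$ completes the proof. ∎

For each non-empty group let $\theta_k=\lceil64\min_{g\in G_k}\Delta_g^2\,\mathbb ET_g\rceil$, which is a positive integer by Lemma 12. By Lemma 13,
$$
\sum_ke^{-2\theta_k}\le2561\sum_{t\ge1}te^{-t}\le e^8 .
$$
Gibbs' inequality, comparing $(p_k)$ with the distribution proportional to $e^{-2\theta_k}$, gives $\operatorname{Ent}\le2\sum_kp_k\theta_k+8$. Since $H_k\theta_k\le H_k+64\sum_{g\in G_k}\mathbb ET_g$,
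$$
H(1+\operatorname{Ent})\le128\,\mathbb E\tau+11H\le8928\,\mathbb E\tau ,
$$
where the last step is Lemma 12. ∎

## 6 Conclusions

When samples have a price, the optimal risk of best-arm identification is $\Phi$ up to a universal constant, and ignorance of the gaps costs only another constant. The iterated logarithm of the fixed-confidence theory disappears. The gap entropy remains, even when the means are known up to their order. Several questions are left.

**Constants.** The constants in Algorithm 1 are too large for practice, and I have not tested it empirically. An index policy with the same guarantee would be valuable.

**Unequal costs.** If each arm has its own price, then the arms can no longer be relabelled freely and the proof of Theorem 3 does not apply.

**Other penalties and noise.** The analysis needs $L(x)/x$ to be non-increasing, which excludes strictly convex penalties. The lower bounds are for Gaussian noise, and smaller risk should be possible when the variances are small.

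## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. Preprint, 2026.
- L. Chen and J. Li. Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.
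- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- T. L. Lai. Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics*, 1988.
- T. Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv preprint, 2015.
- G. Schwarz. Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics*, 1962.
- M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- A. Wald. Foundations of a general theory of sequential decision functions. *Econometrica*, 1947.

## A Proof of Lemma 6

In stage $r=1,2,\dots$ put $\alpha_r=(\varepsilon/4)(3/4)^{r-1}$ and $\beta_r=2^{-r}\delta$. Sample each remaining arm $\lceil8\alpha_r^{-2}\log(3/\beta_r)\rceil$ times and keep the empirically better half, rounded up. Stop when one arm remains.

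A one-sided estimation error of $\alpha_r/2$ has probability at most $\beta_r/3$. The best remaining mean falls by more than $\alpha_r$ only if the best arm is underestimated by $\alpha_r/2$, or at least half the arms are overestimated by that amount. By Markov's inequality these events have total probability at most $\beta_r$. Correctness follows from $\sum_r\alpha_r=\varepsilon$ and $\sum_r\beta_r=\delta$.

Stage $r$ has at most $2^{2-r}|S|$ arms. The number of samples is therefore at most $C|S|\varepsilon^{-2}\sum_r(8/9)^r(r+\log(1/\delta))$. ∎

## B Technical Lemmas

Let $\Gamma(\varepsilon)=c\sum_{i\ge2}\log_+(\Delta_i/\varepsilon)/(\Delta_i\vee\varepsilon)^2$.

**Lemma 14.** *For misidentification with $\Delta_2>0$, $\Phi(\Delta)$ is within constant factors of (2). For simple regret, $\Phi(\Delta)\le5\varepsilon+3\Gamma(\varepsilon)$ for all $\varepsilon\in(0,1]$, and (3) is at most $3\Phi(\Delta)$.*

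*Proof.* For misidentification, $\Phi=\min\{1,\sum_k\psi(h_k,1)\}$. If $cH\ge1$, then both quantities equal $1$. Otherwise $\log(e+1/h_k)$ is within a factor $2$ of $1+\log(1/h_k)$, and
$$
\sum_kh_k\big(1+\log(1/h_k)\big)=cH\big(1+\log(1/(cH))+\operatorname{Ent}\big).
$$

For simple regret, let $x=\Delta\vee\varepsilon$. For any $u>0$ we have $\psi(w,l)\le w\log(e+l/u)+u$. Apply this to group $k$ with $u=\varepsilon^22^k$. Non-empty groups have $2^k\le2/\varepsilon$, so these values of $u$ sum to at most $4\varepsilon$. For $i\in G_k$ we have $\log(e+4^{-k}/\varepsilon^2)\le3\log_+(\Delta_i/\varepsilon)$. Hence $\Psi(x)\le4\varepsilon+3\Gamma(\varepsilon)$.

Conversely, suppose $\varepsilon\ge0$ and $v=\varepsilon+\Psi(x)<1$. Then $h_k\le v$, so for $i\in G_k$,
$$
\log(e+2^{-k}/h_k)\ge\log\big(e+x_i/(2v)\big)\ge\tfrac12\log_+(\Delta_i/v).
$$
Also $x_i\le\Delta_i\vee v$. Thus $\Gamma(v)\le2\Psi(x)$ and $v+\Gamma(v)\le3v$. ∎

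**Lemma 15.** $\operatorname{Ent}\le\log(C\log K)$.

*Proof.* Let $k^*$ be the last non-empty group. Then $p_k\le4K\cdot4^{k-k^*}$, so $k^*-k$ has mean at most $C\log K$ under $(p_k)$. A distribution on the non-negative integers with mean $v$ has entropy at most $1+\log(1+v)$. ∎

## C Lower Bounds on a Single Bandit

A policy with a guarantee comparable to Theorem 1 cannot do much better on any individual bandit for which that guarantee is non-trivial.

**Theorem 16.** *Consider misidentification or simple regret. Let $\mu$ be a unit-variance Gaussian bandit with $\Delta_K\le1/2$, and write $\Phi=\Phi(\Delta)$. Suppose a symmetric policy has risk at most $A\Phi\le1/32$ throughout $\mathcal E(\Delta)$, where $A\ge1$. Then $R^\pi_\mu\ge\Phi/(CA^2)$.*

*Proof.* Put $\rho=A\Phi$. For misidentification, $\Phi<1$ implies $\Delta_2>0$ and $\Phi=\Psi(\Delta)$, so (9) holds for $\mu$ itself. Taking $u=\Phi/2$ in (8) gives
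$$
\Phi/2\le h\operatorname{Ent}+h\log(2A)+h\log(e+1/\rho)\le C\log(2A)\,c\,\mathbb E_\mu\tau .
$$

For simple regret, put $\varepsilon=16\rho\le1/2$. Lemma 10 with $y=\Delta_i\vee\varepsilon$ applies to all but at most one of the $K$ arms and gives
$$
\mathbb E_\mu T_i\ge\frac{\log_+(\Delta_i/\varepsilon)}{8(\Delta_i\vee\varepsilon)^2}.
$$
The function $\log_+(v)/\max\{1,v\}^2$ is non-increasing. Hence the right-hand side is largest for $i=1$, which gives $c\,\mathbb E_\mu\tau\ge\Gamma(\varepsilon)/8$. For the same reason $\varepsilon^2\Gamma(\varepsilon)$ is non-decreasing. Lemma 14 shows that $\Gamma(\Phi/10)\ge\Phi/6$, so $\Gamma(\varepsilon)\ge(160A)^{-2}\Phi/6$. ∎

## D An Asymptotically Sharp Variant

The characteristic time of Garivier and Kaufmann (2016) for a unit-variance Gaussian bandit is
$$
T^*(\mu)=\min\Big\{\sum_it_i\ :\ t_i>0,\ \ \frac2{t_1}+\frac2{t_i}\le\Delta_i^2\ \text{ for all }i\ge2\Big\}.
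$$
It is monotone and homogeneous of degree $-2$ in the gaps. Choosing $t_i=4/\Delta_i^2$ and $t_1=t_2$ shows that $T^*\le8H$.

**Theorem 17.** *There is a policy that satisfies Theorem 1 and, on every fixed bandit with $\Delta_2>0$, has risk at most $(1+o(1))\,T^*(\mu)\,c\log(1/c)$ as $c\to0$.*

*Proof.* Let $\ell=\log(1/c)$. If $\ell<K$, run PE. Otherwise put $\gamma=\ell^{-1/8}$ and proceed as follows.

1. Sample each arm $\lceil\sqrt\ell\rceil$ times. Let $\hat\mu$ be the estimates, $b$ the leader and $\hat\Delta_i=\hat\mu_b-\hat\mu_i$.
2. If $\hat\Delta_i\ge\gamma$ for all $i\ne b$, let $(t_i)$ attain $T^*(\hat\mu)$. Draw $s_i=\lceil(1+\gamma)\ell t_i\rceil$ fresh samples from each arm $i$, with mean $\bar X_i$. Stop and recommend $b$ if $\bar X_b-\bar X_i\ge\sqrt{2\ell(1/s_b+1/s_i)}$ for all $i\ne b$.
3. If no arm has been recommended, run PE on fresh samples.

*The uniform bound.* A suboptimal $b$ passes the comparison with arm $1$ with probability at most $e^{-\ell}=c$. Let $H_\gamma=\sum_{i\ge2}(d_i\vee\gamma)^{-2}\ge K-1$, and let $A$ be the event that all estimates in step 1 are within $\gamma/4$ of the means.

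If $A$ holds and step 2 draws samples, then $b=1$ and $\hat\Delta_i\ge(\Delta_i\vee\gamma)/2$, so $T^*(\hat\mu)\le32H_\gamma$. The complement of $A$ has probability at most $2\ell\exp(-\ell^{1/4}/32)$, and $T^*(\hat\mu)\le8\ell\gamma^{-2}$ whenever step 2 draws samples. The product of these two quantities is bounded and tends to zero. Steps 1 and 2 therefore add at most $Cc\ell H_\gamma$ to the risk.

It remains to check that $c\ell H_\gamma\le C\Phi(d)$. First, $c\ell H_\gamma\le e^{-\ell}\ell^{9/4}\le C\gamma$. Since $L(\varepsilon)\ge\varepsilon$, this handles the constant $1$ and all $\varepsilon\ge\gamma$ in the definition of $\Phi$. For $\varepsilon<\gamma$ and $x=d\vee\varepsilon$, the bounds $h_k\le c\ell4^k$ and $L_k\ge2^{-k}$ give
$$
\Psi(x)\ge c\sum_{i\ge2}\frac1{x_i^2}\log\Big(e+\frac{e^\ell x_i^3}{8\ell}\Big).
$$
If $x_i\ge e^{-\ell/6}$, then the logarithm is at least $\ell/C$, and $x_i\le d_i\vee\gamma$. Otherwise $x_i^{-2}\ge e^{\ell/3}\ge\ell\gamma^{-2}/C$. Hence $\Psi(x)\ge c\ell H_\gamma/C$.

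*The limit.* Fix the bandit and let $c\to0$. On $A$ we have $\hat\Delta_i/\Delta_i\to1$ uniformly, so steps 1 and 2 use at most $(1+o(1))\ell\,T^*(\mu)$ samples in expectation. The thresholds in step 2 are at most $\hat\Delta_i/\sqrt{1+\gamma}$, while the estimation errors in both steps are $O(\gamma^2)$ in probability. Step 3 is therefore reached with probability $o(1)$. By Theorem 1 its conditional risk is $O(c\ell)$, so it contributes $o(c\ell)$. ∎
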